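# A Cutting Plane Algorithm with Separate Evaluation Budgets for Heterogeneous Convex Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider convex multiobjective problems on a known compact convex set. Of the objectives, $q$ are black boxes that can be evaluated separately, and the others are given analytically. The $i$-th black box is an $M_i$-Lipschitz function of $d_i$ variables, scaled to a unit ball, and returns a value and a subgradient. We present a deterministic algorithm that accepts a separate budget of $N_i\ge1$ evaluations for every black box. It minimizes any convex monotone scalarization with Lipschitz constants $\Lambda_i$ up to an error of
$$40\sum_{i=1}^q\Lambda_iM_i\,e^{-N_i/(36d_i)}.$$
The constants do not depend on the number of objectives, the total dimension or the coupling. For weighted sums the bound is optimal among deterministic methods, up to the two numerical constants, for all budgets. For the Pascoletti-Serafini scalarization and relative accuracies of at most $1/4$, the algorithm attains the least possible worst-case total cost up to an absolute factor, for arbitrary evaluation costs. Black boxes that return only function values are also covered. Only evaluations are counted, not arithmetic operations.

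**Key Words:** multiobjective optimization, heterogeneous optimization, cutting plane method, oracle complexity, derivative-free algorithm

**Mathematics subject classifications (MSC 2020):** 90C29, 90C25, 90C56, 90C60

## 1 Introduction

The objectives of a multiobjective optimization problem often come from different sources. One may be a formula, another a long simulation of a component with a few design parameters, and a third a faster simulation of the whole system. Such problems are called heterogeneous, see [1] for a survey. Ideally, an expensive objective would be evaluated no more often than if it were optimized alone. This paper studies how far that is possible for all objectives at once.

Thomann and Eichfelder [20] observed that in the usual methods the expensive objective dominates the whole computation. They proposed a trust region method for smooth, possibly nonconvex problems with one expensive objective. It uses a different model for each objective and combines the models by the Pascoletti-Serafini scalarization [16]. The approach was extended in [2]. These papers prove convergence to Pareto critical points, but they do not determine how many evaluations each objective needs.

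For convex problems, separate evaluation counts are provided by sliding methods [9, 10, 12, 15]. Their bounds are polynomial in the inverse accuracy or in a condition number. A single convex function of $d$ variables, on the other hand, can be minimized to relative accuracy $\delta$ with $O(d\ln(1/\delta))$ evaluations by a cutting plane method [14]. If such a method is applied to a scalarization, every objective is charged for the dimension of the whole problem. If it is used as an outer loop, as in [6], the counts of the loops multiply.

The closest earlier result is due to Dong, Jiang, Lee, Padmanabhan and Ye [5]. They consider a sum of $q$ convex $L$-Lipschitz functions, where the $i$-th function depends on $d_i$ variables and a minimizer lies in a known ball of radius $R$. They reach accuracy $\delta LR$ with $O(m\ln(m/\delta))$ evaluations in total, where $m=\sum_id_i$. They remark that the $i$-th function should intuitively be evaluated about $d_i$ times, up to logarithmic factors. Their theorem, however, bounds only the total. It does not exclude that most evaluations fall on the most expensive function.

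We prove a bound for every single objective. The objectives are assumed to be convex, and the black boxes Lipschitz continuous and separately accessible, as specified in section 2. With the notation of the abstract, the results are as follows.

- Arbitrary budgets $N_i\ge1$ can be prescribed, and the error is at most $40\sum_i\Lambda_iM_ie^{-N_i/(36d_i)}$ (Theorem 4.2). For weighted sums, no deterministic method can guarantee less than $\frac38\sum_i\Lambda_iM_i64^{-N_i/d_i}$, even for $q$ independent problems (Theorem 6.1). Thus coupling the objectives changes the worst-case trade-off between the budgets only by absolute constants. In the setting of [5], $\lceil36d_i\ln(40q/\delta)\rceil$ evaluations of the $i$-th function suffice for every $i$.
- Consider the Pascoletti-Serafini scalarization with direction $(1,\dots,1)$ and accuracy $\varepsilon\le\min_iM_i/4$. If an evaluation of the $i$-th objective costs $c_i$, then the total cost can be kept at most $18\sum_ic_id_i\ln(170M_i/\varepsilon)$. This is optimal for deterministic methods up to an absolute factor. Alternatively, the $i$-th objective can be limited to $36d_i\ln(52\,iM_i/\varepsilon)$ evaluations, for all $i$ simultaneously (Corollary 4.1).

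Several ingredients are known. The idea that each evaluation should improve either an outer or an inner approximation is taken from [5]. Progress is measured by Grünbaum's inequality [7], as in the center of gravity method. Our volume functional is closely related to the Santaló point [18] and to the barriers in [3, 8]. Multiplicative reweighting is familiar from [4].

The new step is to maximize a weighted sum of *roots* of volumes over a primal-dual set, rather than a sum of their logarithms. A cut multiplies a supporting function of one summand by a fixed factor smaller than one. The weight of that summand can therefore be divided by the same factor without increasing the maximum. Since the weights cannot grow indefinitely, no objective is evaluated too often.

Section 2 states the problem, section 3 describes the algorithm and section 4 contains its analysis. Objectives without derivative information are treated in section 5, lower bounds in section 6, and section 7 concludes.

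## 2 Problem statement and basic definitions

We study the problem
$$\min_{x\in X}\ \big(f_1(x),\dots,f_{\bar q}(x)\big)^\top. \tag{MOP}$$
The first $q\le\bar q$ objectives are black boxes. The remaining ones are called cheap.

**Assumption 2.1** *The set $X\subset\mathbb R^n$ is nonempty, compact and convex, and the cheap objectives are convex and continuous on $X$. For $i=1,\dots,q$ we have $f_i(x)=g_i(A_ix)$, where*

*(i) $A_i:\mathbb R^n\to\mathbb R^{d_i}$, $d_i\ge1$, is affine and maps $X$ into the unit ball $B_i$ of a norm $\|\cdot\|_i$;*

*(ii) $g_i:\mathbb R^{d_i}\to\mathbb R$ is convex and $M_i$-Lipschitz in this norm, with $M_i>0$.*

*All data except $g_1,\dots,g_q$ are known.*

Typically $A_i$ selects and scales the variables that enter the $i$-th simulation. These sets of variables may overlap arbitrarily, and $d_i=n$ is allowed. The dual norm is denoted by $\|\cdot\|_{i*}$. Unless stated otherwise, sums over $i$ run from $1$ to $q$.

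**Definition 2.1** *An evaluation of the $i$-th objective at $\xi\in\mathbb R^{d_i}$ returns $g_i(\xi)$ and a subgradient of $g_i$ at $\xi$. It does not involve the other objectives.*

As in information-based complexity [14], computations with known data are exact and are not counted. A solution of (MOP) is selected by minimizing
$$\phi(x):=\Theta\big(x,f_1(x),\dots,f_q(x)\big),$$
where the known function $\Theta$ includes the cheap objectives. We call $\hat x\in X$ an *$\varepsilon$-solution* if $\phi(\hat x)\le\min_X\phi+\varepsilon$.

**Assumption 2.2** *The function $\Theta:X\times\mathbb R^q\to\mathbb R$ is continuous and jointly convex. There are constants $\Lambda_i>0$ such that*
$$0\le\Theta(x,\tau+h)-\Theta(x,\tau)\le\sum_i\Lambda_ih_i\qquad\text{for all }x\in X,\ \tau\in\mathbb R^q,\ h\in\mathbb R^q_+.$$

One example is the weighted sum $\phi=\sum_{i=1}^{\bar q}\Lambda_if_i$ with positive weights. Another is the Pascoletti-Serafini problem
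$$\min\{t\in\mathbb R\mid a+t\,r-f(x)\in\mathbb R^{\bar q}_+,\ x\in X\} \tag{PS}$$
with a reference point $a$ and a direction $r>0$. An $\varepsilon$-solution $\hat x$ of (PS) is approximately weakly efficient: no $x\in X$ satisfies $f(x)<f(\hat x)-\varepsilon r$ componentwise.

Replacing $f_i$ by $(f_i-a_i)/r_i$, we always take $a=0$ and $r=\mathbf 1=(1,\dots,1)^\top$ in (PS). Then $\phi=\max_{i\le\bar q}f_i$ and $\Lambda_i=1$, and moreover
$$\Theta(x,\tau+t\mathbf 1)\le\Theta(x,\tau)+t\qquad\text{for all }t\ge0. \tag{1}$$
Condition (1) also holds whenever $\sum_i\Lambda_i\le1$. We formulate the algorithm under (1) and remove this condition by scaling in Theorem 4.2.

## 3 Algorithm description

The algorithm receives an accuracy $\varepsilon>0$ and priorities $\pi_i>0$ with
$$\delta_i:=\varepsilon/M_i\le50,\qquad\sum_i\pi_i\le1. \tag{2}$$
It first evaluates every $g_i$ at the origin. After moving these values into $\Theta$, we may assume $g_i(0)=0$. Hence $|g_i|\le M_i$ on $B_i$.

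### 3.1 Model functions

For each $i$ we store a finite set $Y_i\subset B_i$ of evaluated points and a finite set $\mathcal L_i$ of affine minorants. An affine function $\ell$ is an *admissible minorant at* $\xi\in B_i$ if
$$\ell\text{ is }2M_i\text{-Lipschitz},\qquad\ell\le g_i\text{ on }B_i,\qquad\ell(\xi)\ge g_i(\xi)-\varepsilon/16. \tag{3}$$
The tangent returned by an evaluation is admissible. The slack in (3) is needed only in section 5.

The stored values also give an upper model. Let
$$\mathcal A_i:=\{(y,s)\mid\|y\|_{i*}\le M_i,\ |s|\le2M_i,\ y^\top p+s\le g_i(p)\text{ for all }p\in Y_i\}$$
and $u_i(x):=\max_{(y,s)\in\mathcal A_i}(y^\top A_ix+s)$. Every tangent of $g_i$ at a point of $B_i$ belongs to $\mathcal A_i$. Therefore $u_i\ge f_i$ on $X$.

The remaining uncertainty is described by the set $W$ of all $w=(x,\tau,\lambda,y,s)$ with $x\in X$ and $\sum_i\lambda_i\le1$ that satisfy, for every $i$,
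$$|\tau_i|\le M_i,\qquad\ell(A_ix)\le\tau_i\quad(\ell\in\mathcal L_i), \tag{4}$$
$$0\le\lambda_i\le\Lambda_i,\quad\|y_i\|_{i*}\le\lambda_iM_i,\quad|s_i|\le2\lambda_iM_i,\quad y_i^\top p+s_i\le\lambda_ig_i(p)\quad(p\in Y_i), \tag{5}$$
and, for all $(x',\tau')\in X\times\mathbb R^q$,
$$\Theta(x,\tau)+\varepsilon\le\Theta(x',\tau')+\sum_i\big(y_i^\top A_ix'+s_i-\lambda_i\tau_i'\big). \tag{6}$$
An element of $W$ consists of a primal candidate $(x,\tau)$ and a dual candidate $(\lambda,y,s)$. Each is compatible with the data, but the dual value exceeds the primal value by at least $\varepsilon$, so they cannot both be correct. The set $W$ is compact and convex, and it shrinks when data are added.

For $w\in W$ define $\gamma_i(w):=y_i^\top A_ix+s_i-\lambda_i\tau_i$. Inequality (6) with $(x',\tau')=(x,\tau)$ and the bounds in (4) and (5) give
$$\sum_i\gamma_i(w)\ge\varepsilon,\qquad\gamma_i(w)\le4\lambda_iM_i. \tag{7}$$

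### 3.2 A volume functional

Fix a norm on $\mathbb R^D$. Let $\mu$ be Lebesgue measure, normalized so that the ball of radius $2$ about the origin has measure $1$. Let $Q$ be a convex body in that ball. We identify an affine function $h(v)=\alpha+\beta^\top v$ with the pair $(\alpha,\beta)$ and write $h[t,z]:=\alpha t+\beta^\top z$. Thus $h[t,z]=t\,h(z/t)$ for $t>0$. Define
$$H(Q):=\Big\{h\text{ affine}\ \Big|\ h\ge0\text{ on }Q,\ \int_Qh^{-(D+1)}\,d\mu\le1\Big\},\qquad\psi_Q(t,z):=\inf_{h\in H(Q)}h[t,z].$$
The function $\psi_Q$ is concave as an infimum of linear functions.

Put $\kappa:=1-1/e$. Grünbaum's inequality [7] states that a halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $\kappa$ of its volume.

**Lemma 3.1** *Let $t>0$ and $\bar v:=z/t\in\operatorname{int}Q$.*

*(i) The set $H(Q)$ is closed and convex, and its elements are strictly positive on $Q$.*

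*(ii) If $Q$ contains the ball of radius $\varrho\in(0,1]$ about $\bar v$, then $t\varrho/2\le\psi_Q(t,z)\le t$.*

*(iii) Let $h\in H(Q)$ satisfy $h[t,z]=\psi_Q(t,z)$, and let $Q'\subset Q$ be a convex body with $\bar v\notin Q'$. Then $\kappa^{1/(D+1)}h\in H(Q')$.*

*Proof.* (i) Convexity follows from the convexity of $a\mapsto a^{-(D+1)}$, and closedness from Fatou's lemma. Suppose $h\in H(Q)$ vanishes at $v_0\in Q$, and let $h\le C$ on $Q$ with $C>0$. For $0<\sigma<1$ we have $h\le\sigma C$ on $v_0+\sigma(Q-v_0)\subset Q$. The integral is therefore at least $\sigma^D\mu(Q)(\sigma C)^{-(D+1)}$. This tends to infinity as $\sigma\to0$, a contradiction.

(ii) The constant function $1$ lies in $H(Q)$, which gives the upper bound. For $h\in H(Q)$, Jensen's inequality on the ball about $\bar v$ gives $1\ge(\varrho/2)^Dh(\bar v)^{-(D+1)}$. Hence $h(\bar v)\ge(\varrho/2)^{D/(D+1)}\ge\varrho/2$.

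(iii) No affine function that is positive on $Q$ and agrees with $h$ at $\bar v$ can have an integral smaller than $1$. Otherwise a multiple of it would lie in $H(Q)$ and have a smaller value at $\bar v$. So $h$ has integral $1$ and minimizes the integral among these functions. Differentiating with respect to the slope gives
$$\int_Q(v-\bar v)\,h(v)^{-(D+2)}\,d\mu(v)=0. \tag{8}$$
The projective map $T(v):=(v-\bar v)/h(v)$ is injective on $Q$ and maps convex subsets of $Q$ to convex sets. Its Jacobian determinant is
$$h(v)^{-D}\Big(1-\frac{\beta^\top(v-\bar v)}{h(v)}\Big)=h(\bar v)\,h(v)^{-(D+1)}.$$
By (8), the convex body $T(Q)$ has its centroid at the origin. The convex set $T(Q')$ does not contain the origin, so Grünbaum's inequality gives $\mu(T(Q'))\le\kappa\,\mu(T(Q))$. This means $\int_{Q'}h^{-(D+1)}d\mu\le\kappa$, which is the assertion. □

### 3.3 Computing the trial point

Each objective has a primal localization set $P_{i1}$ of dimension $D_{i1}=d_i+1$ and a dual one $P_{i2}$ of dimension $D_{i2}=d_i+2$:
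$$P_{i1}:=\{(\xi,\rho)\mid\max\{\|\xi\|_i,|\rho|\}\le1,\ \ \ell(\xi)\le M_i\rho\text{ for all }\ell\in\mathcal L_i\},$$
$$P_{i2}:=\{(\nu,\eta,\sigma)\mid\max\{|\nu|,\|\eta\|_{i*},|\sigma|\}\le1,\ \ M_i\eta^\top p+2M_i\sigma\le\nu g_i(p)\text{ for all }p\in Y_i\}.$$
The two maxima serve as norms on the respective spaces. Both sets contain the origin. Let $Q_{ij}$ be the set of points at distance at most $\delta_i/50$ from $P_{ij}$. By (2), it is a convex body in the ball of radius $2$.

Define affine functions of $w$ by
$$t_{i1}:=\pi_i,\quad z_{i1}:=\pi_i\Big(A_ix,\frac{\tau_i}{M_i}\Big),\qquad t_{i2}:=\lambda_i+\pi_i,\quad z_{i2}:=\Big(\lambda_i,\frac{y_i}{M_i},\frac{s_i}{2M_i}\Big).$$
For all $w\in W$ we then have
$$z_{ij}/t_{ij}\in P_{ij},\qquad t_{ij}\ge\pi_i,\qquad\sum_{i,j}t_{ij}\le3. \tag{9}$$
The algorithm keeps a counter $m_{ij}$ for each set, and we write $m_i:=m_{i1}+m_{i2}$. The trial point is a maximizer over $W$ of
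$$V(w):=\sum_{i,j}b_{ij}\,\psi_{Q_{ij}}\big(t_{ij}(w),z_{ij}(w)\big),\qquad b_{ij}:=\kappa^{-m_{ij}/(D_{ij}+1)}. \tag{10}$$
By (9) and Lemma 3.1(ii), every summand is concave and finite on a neighborhood of $W$. Hence $V$ is continuous there, and a maximizer exists whenever $W\neq\emptyset$.

---

**Algorithm 1**

**Input:** a problem satisfying Assumptions 2.1, 2.2 and (1), and parameters satisfying (2).

**Step 0: Initialization.** Evaluate each $g_i$ at $0$ and normalize to $g_i(0)=0$. Set $Y_i=\{0\}$, $\mathcal L_i=\emptyset$ and $m_{i1}=m_{i2}=0$.

**Step 1: Stopping test.** If $W=\emptyset$, return a minimizer $\hat x$ of $\Theta(x,u_1(x),\dots,u_q(x))$ over $X$.

**Step 2: Trial point.** Compute a maximizer $w=(x,\tau,\lambda,y,s)$ of $V$ over $W$.

**Step 3: Choice of an objective.** Let $I:=\{i\mid\pi_i\delta_i^2e^{m_i/(18d_i)}<1200\Lambda_i\}$. Choose $i\in I$ with $\gamma_i(w)\ge\frac\varepsilon4(\lambda_i+\pi_i)$.

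**Step 4: Model update.** Evaluate $g_i$ at $\xi=A_ix$. Add $\xi$ to $Y_i$ and an admissible minorant at $\xi$ to $\mathcal L_i$.

**Step 5: Weight update.** If $g_i(\xi)\ge\tau_i+\varepsilon/8$, increase $m_{i1}$ by one. Otherwise increase $m_{i2}$ by one. Go to **Step 1**.

---

The set $I$ consists of the objectives that have not used up their budgets. Lemma 4.4 shows that Step 3 can always be carried out.

## 4 Convergence

In the four lemmas of this section the input is as required by Algorithm 1. We begin with the stopping test.

**Lemma 4.1** *If $W=\emptyset$, then $\hat x$ is an $\varepsilon$-solution.*

*Proof.* Let $U:=\Theta(\hat x,u_1(\hat x),\dots,u_q(\hat x))$. Since $u_i\ge f_i$ and $\Theta$ is monotone in $\tau$, we have $\phi(\hat x)\le U$. Let $x^*$ minimize $\phi$ over $X$, and suppose that $U\ge\phi(x^*)+\varepsilon$. We construct an element of $W$.

The number $U$ is the optimal value of the convex problem
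$$\min\{\Theta(x',\tau')\mid x'\in X,\ u_i(x')\le\tau_i'\text{ for all }i\}.$$
This problem satisfies Slater's condition. By [17, Th. 28.2] there is $\lambda\ge0$ with
$$U\le\Theta(x',\tau')+\sum_i\lambda_i\big(u_i(x')-\tau_i'\big)\qquad\text{for all }(x',\tau')\in X\times\mathbb R^q.$$
Letting $\tau_i'\to\infty$ and using Assumption 2.2 gives $\lambda_i\le\Lambda_i$. Letting $\tau'$ tend to infinity in the direction $\mathbf 1$ and using (1) gives $\sum_i\lambda_i\le1$.

Each $u_i$ is a maximum over the compact convex set $\mathcal A_i$. By the minimax theorem [19] there are $(\bar y_i,\bar s_i)\in\mathcal A_i$ such that the last inequality remains true for all $(x',\tau')$ when $u_i(x')$ is replaced by $\bar y_i^\top A_ix'+\bar s_i$. Put
$$x=x^*,\qquad\tau_i=f_i(x^*),\qquad(y_i,s_i)=\lambda_i(\bar y_i,\bar s_i).$$
Then (4), (5) and (6) hold, which contradicts $W=\emptyset$. □

The next lemma shows that no evaluation is wasted. If it does not refute the primal candidate, then it refutes the dual one.

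**Lemma 4.2** *Let $w$ be the trial point of an iteration in which $m_{ij}$ is increased. Then $z_{ij}(w)/t_{ij}(w)$ does not belong to the updated set $Q_{ij}$.*

*Proof.* Write $\bar v=z_{ij}(w)/t_{ij}(w)$.

Let $j=1$, and let $\ell$ be the new minorant. The function $(\xi',\rho)\mapsto\ell(\xi')-M_i\rho$ is $3M_i$-Lipschitz and is nonpositive on the updated $P_{i1}$. At $\bar v$ its value is $\ell(\xi)-\tau_i\ge\varepsilon/16$. Hence $\bar v$ has distance at least $\delta_i/48$ from that set.

Let $j=2$, so that $g_i(\xi)<\tau_i+\varepsilon/8$. By Step 3,
$$y_i^\top\xi+s_i-\lambda_ig_i(\xi)\ge\gamma_i(w)-\frac\varepsilon8\lambda_i\ge\frac\varepsilon8(\lambda_i+\pi_i).$$
The function $(\nu,\eta,\sigma)\mapsto M_i\eta^\top\xi+2M_i\sigma-\nu g_i(\xi)$ is therefore at least $\varepsilon/8$ at $\bar v$. It is $4M_i$-Lipschitz and is nonpositive on the updated $P_{i2}$. Hence $\bar v$ has distance at least $\delta_i/32$ from that set.

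In both cases the distance exceeds $\delta_i/50$. □

The following lemma is the central step. The loss of volume pays for the increase of the weight.

**Lemma 4.3** *The value $\max_WV$ does not increase from one execution of Step 2 to the next. At every execution of Step 2,*
$$\sum_i\pi_i\delta_i\,e^{m_i/(18d_i)}\le150. \tag{11}$$

*Proof.* Let $w$ be the trial point. Each pair $(t_{ij}(w),z_{ij}(w))$ lies in the interior of the domain of $\psi_{Q_{ij}}$. We apply the optimality condition for concave maximization, together with the sum and chain rules [17, Th. 23.8, 23.9, 27.4]. It yields supergradients $h_{ij}$ of $\psi_{Q_{ij}}$ at these pairs such that $w$ also maximizes over $W$ the affine function
$$S(w'):=\sum_{i,j}b_{ij}\,h_{ij}\big[t_{ij}(w'),z_{ij}(w')\big].$$
Since $H(Q_{ij})$ is closed and convex, the supergradients of $\psi_{Q_{ij}}$ are exactly the elements of $H(Q_{ij})$ at which the infimum is attained [17, Cor. 23.5.3]. Hence $h_{ij}\in H(Q_{ij})$ and
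$$S(w')\le S(w)=V(w)\qquad\text{for all }w'\in W.$$

Mark the quantities after the iteration by a plus sign. If $m_{ij}$ is unchanged, then $b_{ij}^+=b_{ij}$, and $h_{ij}\in H(Q_{ij}^+)$ because $Q_{ij}^+\subset Q_{ij}$. For the counter that is increased, Lemmas 4.2 and 3.1(iii) give
$$\kappa^{1/(D_{ij}+1)}h_{ij}\in H(Q_{ij}^+),\qquad\text{while}\qquad b_{ij}^+=\kappa^{-1/(D_{ij}+1)}b_{ij}.$$
In both cases $b_{ij}^+\psi_{Q_{ij}^+}(t,z)\le b_{ij}h_{ij}[t,z]$ for all $(t,z)$. Thus $V^+\le S\le V(w)$ on $W^+\subset W$, which proves the first statement.

Initially all weights equal $1$, so $\max_WV\le3$ by Lemma 3.1(ii) and (9). The lower bound in Lemma 3.1(ii), with $\varrho=\delta_i/50$, then gives at every execution of Step 2
$$3\ge\sum_i\frac{\pi_i\delta_i}{100}(b_{i1}+b_{i2})\ge\sum_i\frac{\pi_i\delta_i}{50}\,\kappa^{-m_i/(2(d_i+3))}.$$
The second inequality uses $D_{ij}+1\le d_i+3$ and the inequality of arithmetic and geometric means. Now (11) follows from $2(d_i+3)\le8d_i$ and $\ln(1/\kappa)>0.45>8/18$. □

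**Lemma 4.4** *An index as required in Step 3 always exists.*

*Proof.* For $i\notin I$, (7) and the definition of $I$ give
$$\gamma_i(w)\le\frac{4\Lambda_i\varepsilon}{\delta_i}\le\frac{\varepsilon}{300}\,\pi_i\delta_i\,e^{m_i/(18d_i)}.$$
By (11), these terms add up to at most $\varepsilon/2$. By (7), the set $I$ is therefore nonempty and
$$\sum_{i\in I}\gamma_i(w)\ge\frac\varepsilon2\ge\frac\varepsilon4\sum_{i\in I}(\lambda_i+\pi_i).$$
At least one $i\in I$ satisfies the required inequality. □

We can now count the evaluations.

**Theorem 4.1** *Suppose Assumptions 2.1 and 2.2 and conditions (1) and (2) hold. Then Algorithm 1 terminates with an $\varepsilon$-solution. The numbers $N_i$ of evaluations of the objectives satisfy*
$$N_i\le\max\Big\{1,\ 2+18d_i\ln\frac{1200\Lambda_i}{\pi_i\delta_i^2}\Big\}\qquad\text{for every }i \tag{12}$$
*and*
$$\sum_i\pi_i\delta_i\,e^{N_i/(18d_i)}\le170. \tag{13}$$

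*Proof.* At the end of every iteration the $i$-th objective has been evaluated $m_i+1$ times. It is chosen only while $m_i<18d_i\ln(1200\Lambda_i/(\pi_i\delta_i^2))$. This gives (12) and shows that there are finitely many iterations. By Lemma 4.4 the algorithm can stop only in Step 1, and Lemma 4.1 applies.

If Step 2 is never executed, then all $N_i=1$ and (13) follows from (2). Otherwise (11) holds at its last execution, and the final counts satisfy $N_i\le m_i+2$ for the counters at that time. Since $150e^{1/9}<170$, we obtain (13). □

The main result follows by choosing the priorities according to the budgets.

**Theorem 4.2** *Suppose Assumptions 2.1 and 2.2 hold, and let integers $N_1,\dots,N_q\ge1$ be given. After scaling the objectives, Algorithm 1 evaluates the $i$-th objective at most $N_i$ times, for every $i$, and returns $\hat x\in X$ with*
$$\phi(\hat x)-\min_X\phi\le40\sum_i\Lambda_iM_i\,e^{-N_i/(36d_i)}.$$

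*Proof.* Set
$$\delta_i:=40e^{-N_i/(36d_i)},\qquad\varepsilon:=\sum_i\Lambda_iM_i\delta_i,\qquad\pi_i:=\Lambda_iM_i\delta_i/\varepsilon.$$
Multiply $g_i$ by $\Lambda_i/\pi_i$, and multiply the argument $\tau_i$ of $\Theta$ by $\pi_i/\Lambda_i$. This leaves $\phi$ unchanged.

The scaled problem satisfies Assumption 2.2 with the constants $\pi_i$. They sum to one, so (1) holds. The scaled $g_i$ has the Lipschitz constant $\Lambda_iM_i/\pi_i=\varepsilon/\delta_i$, so (2) holds with the above $\delta_i$. By Theorem 4.1 we obtain an $\varepsilon$-solution. The second term in the maximum in (12) equals
$$2+18d_i\ln\frac{1200}{\delta_i^2}=2+N_i+18d_i\ln\frac34<N_i.$$
Hence all budgets are respected. □

For (PS), two other choices of priorities are useful. In the first, the objectives may be numbered in any order, for instance by decreasing cost.

**Corollary 4.1** *Suppose Assumption 2.1 holds and $0<\varepsilon\le\min_iM_i$. Algorithm 1 computes an $\varepsilon$-solution of (PS), with $r=\mathbf 1$, with the following numbers of evaluations.*

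*(i) If $\pi_i=1/(i(i+1))$, then $N_i\le36d_i\ln(52\,iM_i/\varepsilon)$ for every $i$.*

*(ii) If costs $c_i>0$ are given and $\pi_i=c_id_i/\sum_kc_kd_k$, then*
$$\sum_ic_iN_i\le18\sum_ic_id_i\ln(170M_i/\varepsilon).$$

*Proof.* Statement (i) follows from (12) with $\Lambda_i=1$, because $1200\,i(i+1)\le(49i)^2$ and $2<36\ln(52/49)$. For (ii), Jensen's inequality applied to (13) gives
$$\sum_i\pi_i\Big(\ln\delta_i+\frac{N_i}{18d_i}\Big)\le\ln170.$$
Multiplying by $18\sum_kc_kd_k$ gives the assertion. □

## 5 Modifications of the algorithm

In [20] the expensive objective provides no derivatives. Algorithm 1 uses subgradients only to obtain the minorants (3), and these can be computed from function values. A randomized construction of this kind is given in [13]. The following version is deterministic and does not need smoothness.

**Lemma 5.1** *Suppose Assumption 2.1 and (2) hold. Given $\xi\in B_i$ and $g_i(\xi)$, an admissible minorant at $\xi$ can be computed from $2d_i\lceil\log_2(256d_i/\delta_i)\rceil$ further values of $g_i$. If $\nabla g_i$ is Lipschitz continuous with a known constant, then $d_i$ further values suffice.*

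*Proof.* We omit the index $i$. Choose an Auerbach basis $e_1,\dots,e_d$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then $\|y\|_*\le\sum_j|y^\top e_j|$ for all $y$. Put $\eta:=\varepsilon/(128d)$ and $\varrho_0:=\varepsilon/(64M)$.

It suffices to find $y$ such that some subgradient $y'$ at some point $\xi'$ with $\|\xi'-\xi\|\le\varrho_0$ satisfies
$$|(y-y')^\top e_j|\le2\eta\qquad\text{for all }j. \tag{14}$$
Indeed, then $\|y-y'\|_*\le\varepsilon/64$, and so $\|y\|_*\le2M$. For $p\in B$ we obtain
$$g(p)\ge g(\xi)+y'^\top(p-\xi)-2M\varrho_0\ge g(\xi)+y^\top(p-\xi)-\varepsilon/16.$$
The right-hand side is an admissible minorant.

If the gradient has a known Lipschitz constant, forward differences with a sufficiently small step give (14) with $\xi'=\xi$.

In the general case we construct nested balls, starting with the ball of radius $\varrho_0$ about $\xi$. In step $j$, take the segment in direction $e_j$ that is centered at the center of the current ball and has half-length $\varrho_{j-1}/2$. All difference quotients of $g$ on it lie in $[-M,M]$.

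Suppose the quotients on a segment lie in $[a,b]$. Two values give the quotient $\sigma$ over its middle third. By convexity, the quotients on the first third lie in $[a,\sigma]$ and those on the last third lie in $[\sigma,b]$. We keep the third with the shorter interval. After $\lceil\log_2(2M/\eta)\rceil$ repetitions we have a segment with center $c$ and half-length $h$ on which all quotients lie in a known interval $[a_j,a_j+\eta]$.

The next ball has center $c$ and radius $\varrho_j:=\min\{\varrho_{j-1}/2,\ \eta h/(2M)\}$. At any of its points, the forward and backward quotients with step $he_j$ differ from those at $c$ by at most $2M\varrho_j/h\le\eta$. Every subgradient $y'$ at such a point therefore satisfies $a_j-\eta\le y'^\top e_j\le a_j+2\eta$.

After $d$ steps, define $y$ by $y^\top e_j=a_j$. Then (14) holds at every point of the last ball. □

Thus any of the black boxes may provide values only, and the bounds for the others remain unchanged. For example, in Corollary 4.1(i) such an objective needs
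$$O\big(d_i^2\,\ln(2d_iM_i/\varepsilon)\,\ln(2iM_i/\varepsilon)\big)$$
function values. The first logarithm disappears if $g_i$ has a bounded Hessian, as assumed in [20], and the bound is known.

Without smoothness, the order $d_i^2$ cannot be improved by more than logarithmic factors. Kerger [11] shows that deterministic methods need $d^2$ values, up to such factors, to minimize one Lipschitz convex function on a Euclidean ball in $\mathbb R^d$ to relative accuracy $d^{-\alpha}$, for fixed $\alpha>1/2$.

## 6 Lower bounds

We compare the bounds of section 4 with problems that have no coupling at all. The following argument is a variant of the classical resisting oracle of [14]. It is included because we need the bound for all objectives on one instance.

**Theorem 6.1** *Let $X=\prod_i[-1,1]^{d_i}$, let $A_i$ be the projection onto the $i$-th factor, and let $\|\cdot\|_i$ be the maximum norm. Consider a deterministic method that stops after a bounded number of evaluations. Then there are functions $g_i$ as in Assumption 2.1, a choice of subgradients and a point $x^*\in X$ with the following property. If the method evaluates the $i$-th objective $N_i$ times and returns $\hat x$, then*
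$$f_i(x^*)\le0\quad\text{and}\quad f_i(\hat x)\ge\tfrac38M_i\,64^{-N_i/d_i}\qquad\text{for every }i.$$

*Proof.* We answer the queries to each objective independently. We omit the index $i$ and take $M=1$. The queries are grouped into stages $k=0,1,\dots$ of $d$ queries each. Put $\varrho_k:=8^{-k}/2$ and $c^0:=0$. The function will be
$$g(\xi)=\max_k\ 8^{-k}\big(\|\xi-c^{k+1}\|_\infty-\varrho_k/4\big),\qquad c^{k+1}_j=c^k_j\pm\varrho_k,$$
where $k$ runs over the stages that are begun. It is convex and $1$-Lipschitz.

Each query $\xi$ in stage $k$ fixes one sign. Among the coordinates not yet fixed in this stage, choose $j$ with the largest $|\xi_j-c^k_j|$. Choose its sign so that $|\xi_j-c^{k+1}_j|=|\xi_j-c^k_j|+\varrho_k$. Whatever the remaining signs are, $\Delta:=\|\xi-c^{k+1}\|_\infty$ is attained at a coordinate that is already fixed, and $\Delta\ge\varrho_k$.

The $k$-th term of $g(\xi)$ is at least $\frac34 8^{-k}\Delta$. Every later term is at most
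$$8^{-k-1}(\Delta+\varrho_k/7)\le8^{-k}\Delta/7.$$
So the pieces fixed so far form a convex minorant of the final $g$ that agrees with it at $\xi$. We return the value and a subgradient of this minorant. Moreover, $g(\xi)\ge\frac38 64^{-k}$.

When the method stops, we treat $A\hat x$ as query number $N+1$. It belongs to stage $K=\lfloor N/d\rfloor$, which gives the bound on $f_i(\hat x)$. The remaining signs of this stage are fixed arbitrarily. The point $c^{K+1}$ lies in the cube, and $\|c^{K+1}-c^{k+1}\|_\infty\le\varrho_k/7$ for all $k\le K$. Hence $g(c^{K+1})\le0$. These points form $x^*$. □

For weighted sums, let $E(N_1,\dots,N_q)$ be the smallest error that a deterministic method with these budgets can guarantee on all problems with given $d_i$, $M_i$ and weights $\Lambda_i$. Theorems 4.2 and 6.1 give
$$\frac38\sum_i\Lambda_iM_i\,64^{-N_i/d_i}\ \le\ E(N_1,\dots,N_q)\ \le\ 40\sum_i\Lambda_iM_i\,e^{-N_i/(36d_i)}.$$
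In particular, suppose some deterministic method guarantees a certain error on the independent problems of Theorem 6.1 with budgets $N_i$. Then Algorithm 1 guarantees that error on every coupled problem with budgets $150N_i+169d_i$.

For (PS), Theorem 6.1 shows that a deterministic method with guaranteed accuracy $\varepsilon$ has
$$N_i\ge d_i\log_{64}\frac{3M_i}{8\varepsilon}\qquad\text{for all }i$$
on one instance. For $\varepsilon\le\min_iM_i/4$, the total cost in Corollary 4.1(ii) is therefore optimal up to an absolute factor. The individual bounds in Corollary 4.1(i) are optimal up to a constant factor whenever $i$ is bounded by a fixed power of $M_i/\varepsilon$.

## 7 Conclusions

For convex Lipschitz problems, heterogeneity can be exploited for all objectives simultaneously. Each black box can be given its own budget. Its contribution to the error bound then decays at the cutting plane rate of its own dimension, however many other objectives there are and however they are coupled. Up to absolute constants, this determines the worst-case trade-off between the budgets for weighted sums, and the worst-case total cost for the Pascoletti-Serafini scalarization.

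The results have three limitations. Unlike [20], they require convexity, also of the cheap objectives, and they do not use smoothness to obtain faster rates at low accuracy. The subproblem in Step 2 is a concave maximization over a convex set, but we prove no bound on its arithmetic cost. Finally, we do not know whether the term $d_i\ln i$ in Corollary 4.1(i) is necessary when the number of objectives is superpolynomial in the inverse relative accuracy.
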